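\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\underline d}
\newcommand{\uk}{\underline k}
\newcommand{\C}{\mathcal C}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Cooperative networks of quadratic droop voltage controllers can be multistable: an exact threshold for time-varying angles, gains and references}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jafarian, Sandberg and Johansson showed that a network of quadratic droop controllers is cooperative for small relative angles, and that it has a globally attracting positive equilibrium for zero angles and constant settings. We study how far this attraction extends when the angles are time-varying external signals. For every connected network, angle bound and set of lower gain bounds, some periodic choice of angles, gains and references produces two stable periodic solutions if and only if the spectral radius $\rho$ of an explicit matrix exceeds one. Gains and references are bounded, but no upper bound is fixed in advance. In the cooperative angle range, $\rho\le1$ is equivalent to the convergence of all positive solutions to each other. If $\rho>1$, the action of one period on the voltage of any chosen bus can approximate any smooth nondecreasing map, and outside the cooperative range any smooth map. We then keep gains and references constant. For every positive $R/X$ ratio, every positive angle bound and every $N$, we construct a cooperative radial network of eight buses with $N$ stable periodic solutions, although each frozen system is globally asymptotically stable. With 56 buses we obtain stable subharmonics and chaotic solutions. The constructions use widely separated parameters and large voltage excursions.
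\end{abstract}

\section{Introduction}
A voltage controller is expected to keep the voltages bounded and to remove the effect of past disturbances. For constant operating conditions, the second requirement asks for a globally attracting equilibrium. For varying conditions, it asks that two trajectories driven by the same signals approach each other.

The quadratic droop controller was proposed in \cite{SDB}. Jafarian, Sandberg and Johansson \cite{JSJ} observed that, with the lossy AC power flow, its closed loop is a Lotka-Volterra system. They treated the angles as external signals and obtained three results. Voltages are ultimately bounded under time-varying angles, gains and references \cite[Prop.~4]{JSJ}. The system is cooperative if the relative angles are small enough \cite[Prop.~5]{JSJ}. For zero angles and constant gains and references, one equilibrium attracts all positive solutions \cite[Props.~7 and 8]{JSJ}. The proof of the last result also works for any constant angles in the cooperative range. One may therefore hope that the time-varying cooperative network forgets its initial state. This paper shows that it need not, and finds the exact condition under which it must.\\[1mm]
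{\bf Main contributions:} Given a network, a bound on the relative angles and lower bounds on the gains, we define a number $\rho$ in \eqref{eq:gamma}.

First, we let angles, gains and references vary, without prescribing an upper bound on the gains or a range for the references. Multistability is then possible if and only if $\rho>1$. In the cooperative range, all positive solutions approach each other for every such signal if and only if $\rho\le1$ (Corollary~\ref{cor:iff}).

Second, we describe what these signals can do when $\rho>1$. On the given network, the period map can approximate any nondecreasing $C^1$ function of one bus voltage. Outside the cooperative range it can approximate any $C^1$ function (Proposition~\ref{pr:one}). Under an additional condition on the network, it can approximate any continuous order-preserving map of several voltages (Proposition~\ref{pr:many}).

Third, we show that arbitrarily small periodic angles alone can cause multistability, stable subharmonics and chaos. The examples are specially designed cooperative radial networks with constant gains and one common constant reference (Proposition~\ref{pr:angles}). Outside the cooperative range, the local gain rule implied by $\rho<1$ has the best possible constant even for constant gains and references (Proposition~\ref{pr:sharp}).

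The closest earlier results concern general time-varying Lotka-Volterra systems. Strict column diagonal dominance is a classical sufficient condition for convergence \cite{Gop,Red}, and it is a standing assumption in the recent study \cite{GKLS} of cooperative systems. Our case $\rho<1$ is an instance of that condition and is not new. The new parts are its necessity on every droop network, the boundary case $\rho=1$, and the description of the dynamics beyond it.

Complicated behavior is known in other model classes. Examples include competitive systems \cite{Sma}, large autonomous Lotka-Volterra systems \cite{KV} and forced predator-prey models \cite{PZ}. Tak\'a\v c \cite{Tak} constructed stable subharmonics in periodic monotone systems. Sontag \cite{Son} constructed systems which converge for constant inputs and are chaotic for periodic ones. In our setting the vector field is prescribed by the power flow, and every frozen interaction matrix has a negative definite symmetric part. We borrow two ideas from neural network theory: approximation by compositions of flows (e.g., \cite{LLS}), and monotone interpolation by threshold units \cite{MR}.

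Section~\ref{sec:pre} states the model. Section~\ref{sec:dis} identifies elementary maps that the voltage dynamics can approximate. Section~\ref{sec:tv} treats time-varying gains and references, and Section~\ref{sec:const} treats constant ones. Section~\ref{sec:ex} gives an example and Section~\ref{sec:con} concludes.\\[1mm]
{\bf Notation}\\
Vector inequalities are entrywise, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. A map $F$ is order-preserving if $x\le x'$ implies $F(x)\le F(x')$. Its Jacobian is $\partial F$. Convergence in $C^1_{\rm loc}$ is uniform convergence of maps and Jacobians on compact sets. Composition is continuous for this convergence.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Preliminaries}
A matrix is Metzler if its off-diagonal entries are nonnegative. We use the following standard facts \cite{BP,Smi}. A system with Metzler Jacobian on a convex open set has order-preserving transition maps and obeys the comparison principle. If $M$ is Metzler and irreducible, then $e^{Mt}$ is entrywise positive for $t>0$. If $M$ is Metzler and Hurwitz, then $-M^{-1}\ge0$. An irreducible nonnegative matrix has a positive left eigenvector for its spectral radius.

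\begin{definition}
Let $\Phi$ be the period map of a periodic system. A periodic point of $\Phi$, and the solution through it, is \emph{stable} if all its multipliers lie in the open unit disc. It is a \emph{subharmonic of order $N$} if its least period under $\Phi$ is $N$. The system is \emph{chaotic} if there are disjoint compact sets $K_1,K_2$ such that, for every sequence $(l_t)_{t\ge0}$ in $\{1,2\}$, some $x$ satisfies $\Phi^t(x)\in K_{l_t}$ for all $t=0,1,\dots$.
\end{definition}
This notion of chaos does not require the chaotic solutions to be attracting.

\begin{lemma}\label{lem:test}
Let $\Phi:\R^n\to\R^n$ be a $C^1$ period map.
\begin{itemize}
\item[(a)] Let $K_1,\dots,K_N$ be disjoint nonempty compact convex sets and $\pi$ a permutation. Suppose that $\Phi(K_l)\subset\inte K_{\pi(l)}$ and that some induced norm of $\partial\Phi$ is less than one on these sets. Then each $K_l$ contains a stable periodic point, and $\Phi$ permutes these points according to $\pi$.
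\item[(b)] Write $x=(z,\zeta)$ and $\Phi=(\Phi^z,\Phi^\zeta)$. Let $\|p_1\|,\|p_2\|\le2$ and $\|p_1-p_2\|\ge1$. Let $W$ be nonempty, compact and convex, and put $K_l=\{z:\|z-p_l\|\le\frac14\}\times W$. If $\|\Phi^z-16(z-p_l)\|<1$ and $\Phi^\zeta\in\inte W$ on $K_l$ for $l=1,2$, then the system is chaotic.
\end{itemize}
Both sets of hypotheses persist under small $C^1_{\rm loc}$ perturbations of $\Phi$.
\end{lemma}
\begin{proof}
Part (a) is the contraction principle applied to powers of $\Phi$. For (b), take a word $l_0,\dots,l_{L-1}$, with indices modulo $L$. On $\prod_tK_{l_t}$ define
\[
z_t^+=z_t+\tfrac1{16}\big(z_{t+1}-\Phi^z(z_t,\zeta_t)\big),\qquad \zeta_{t+1}^+=\Phi^\zeta(z_t,\zeta_t).
\]
Since $\|z_t^+-p_{l_t}\|\le(\frac94+1)/16<\frac14$, this maps the product into itself. Brouwer's theorem gives a fixed point, which is an orbit following the word. Infinite sequences follow by compactness. Persistence holds because the hypotheses are strict conditions on compact sets.
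\end{proof}

\subsection{Problem formulation}
We use the model of \cite{JSJ} on a connected graph with $n\ge2$ buses. Bus $i$ has neighbor set $\mathcal N_i$, voltage $V_i>0$, angle $\theta_i$, gain $k_i$, reference $V_i^*$ and a fixed time constant $\tau_i>0$. Write the conductance and susceptance of line $(i,j)$ as
\[
G_{i,j}=y_{i,j}\sin\varphi_{i,j},\qquad |B_{i,j}|=y_{i,j}\cos\varphi_{i,j},\qquad y_{i,j}>0,\quad 0\le\varphi_{i,j}<\pi/2 .
\]
We call $y_{i,j}$ the admittance and $\varphi_{i,j}$ the loss angle, so $\tan\varphi_{i,j}$ is the $R/X$ ratio. With $\theta_{i,j}=\theta_i-\theta_j$, the closed loop is
\begin{equation}\label{eq:model}
\tau_i\dot V_i=V_i\Big(b_i-d_iV_i+\sum_{j\in\mathcal N_i}a_{i,j}(\theta)V_j\Big),
\end{equation}
where
\[
b_i=k_iV_i^*,\qquad d_i=k_i+|B_i|,\qquad a_{i,j}(\theta)=y_{i,j}\cos(\theta_{i,j}-\varphi_{i,j}).
\]
We put $a_{i,j}=0$ for $j\notin\mathcal N_i$, and $A(\theta)=(a_{i,j}(\theta))$. The interaction matrix is $\Psi=A(\theta)-\diag(d)$. As in the proof of \cite[Prop.~2]{JSJ}, we take $|B_i|\ge\sum_j|B_{i,j}|$. Equality holds if there are no shunts.

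\begin{definition}\label{def:adm}
Fix $\beta\in[0,\pi]$ and $\uk_1,\dots,\uk_n>0$. An angle vector is \emph{admissible} if $|\theta_{i,j}|\le\beta$ on every line. A piecewise continuous signal $(\theta(t),k(t),V^*(t))$ is \emph{admissible} if its angles are admissible, each $k_i$ is bounded with $k_i(t)\ge\uk_i$, and each $V_i^*$ takes values in a compact subset of $(0,\infty)$.
\end{definition}
Admissible signals satisfy Assumption 1 of \cite{JSJ}. As there, the upper bounds may depend on the signal. The matrix $\Psi$ is Metzler for all admissible angles exactly when
\[
\beta\le\beta_c:=\pi/2-\max\varphi_{i,j}.
\]
We call this the \emph{cooperative range}.

Since $a_{i,j}+a_{j,i}=2|B_{i,j}|\cos\theta_{i,j}$, we have
\begin{equation}\label{eq:energy}
v^T\Psi v\le-\sum_ik_iv_i^2\quad(v\in\R^n),\qquad \frac{d}{dt}\sum_i\tau_iV_i\le\sum_i\big(b_iV_i-k_iV_i^2\big).
\end{equation}
Hence positive solutions exist for all forward time, stay positive and are bounded. In the cooperative range they are also bounded away from zero, because $\tau_i\dot V_i\ge V_i(b_i-d_iV_i)$.

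\begin{remark}\label{rem:frozen}
In the cooperative range, every frozen system has the positive equilibrium $\bar V=-\Psi^{-1}b$. By \eqref{eq:energy}, the function $\sum_i\tau_i(V_i-\bar V_i\ln V_i)$ has derivative $(V-\bar V)^T\Psi(V-\bar V)<0$ for $V\neq\bar V$. So $\bar V$ is globally asymptotically stable in the open positive orthant, as in \cite[Prop.~8]{JSJ}.
\end{remark}

The largest value of $|a_{i,j}|$ over admissible angles is
\[
\bar a_{i,j}=y_{i,j}\cos\big(\max\{\varphi_{i,j}-\beta,0\}\big).
\]
Let $\bar A$ be the symmetric matrix with these entries on lines and zeros elsewhere. Put $\ud_i=\uk_i+|B_i|$ and
\begin{equation}\label{eq:gamma}
\Gamma=\bar A\diag(\ud)^{-1},\qquad \rho=\text{spectral radius of }\Gamma .
\end{equation}
Thus $\rho\le1$ if and only if $\bar A-\diag(\ud)$ is negative semidefinite. We ask whether \eqref{eq:model} forgets its initial state for all admissible signals, and what it can do otherwise.

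\section{Voltage dynamics as a composition of discharges}\label{sec:dis}
From now on, transition maps are written in the coordinates $x_i=\tau_i\ln V_i$, in which $\dot x=b+\Psi V$. We call $x_i$ the \emph{content} of bus $i$.

\begin{definition}
A $C^1$ map $\R^n\to\R^n$ is \emph{attainable} if it is a $C^1_{\rm loc}$ limit of transition maps of \eqref{eq:model} for piecewise constant admissible signals on finite time intervals.
\end{definition}
Compositions and $C^1_{\rm loc}$ limits of attainable maps are attainable. Repeating a signal turns its transition map into a period map.

The mechanism behind our constructions is the following. If $V_i$ is much larger than the other voltages, then $\dot x\approx V_i\Psi e_i$. Bus $i$ then loses content, and each neighbor $j$ receives $a_{j,i}/d_i$ times the amount lost. The possible vectors of such ratios lie in the bounded set
\[
\mathcal G_i=\{h\,A(\theta)e_i/\ud_i:\ 0\le h\le1,\ \theta\text{ admissible}\}.
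\]
Only one column of $\Psi$ acts at a time, and one column can be maximized in all its off-diagonal entries at once. Indeed, take $\theta_j=\min\{\beta,\varphi_{i,j}\}$ for $j\in\mathcal N_i$ and $\theta_j=0$ otherwise. These angles lie in $[0,\beta]$, so they are admissible on any graph. They show that
\begin{equation}\label{eq:column}
\Gamma e_i\in\mathcal G_i .
\end{equation}

Let $\ell_i(z)=(1+e^{-z/\tau_i})^{-1}$. Its derivative is a probability density with exponential tails.

\begin{definition}
A \emph{discharge of bus $i$} with continuous \emph{profile} $g:\R\to\mathcal G_i$ is a map
\begin{equation}\label{eq:discharge}
E(x)=x-x_ie_i+f(x_i),\qquad f'(z)=\int_\R g(\alpha)\,\ell_i'(z-\alpha)\,d\alpha ,
\end{equation}
where $f(0)\in\R^n$ is arbitrary. A \emph{program} is a finite composition of discharges.
\end{definition}

\begin{proposition}\label{pr:program}
A program that discharges every bus at least once is attainable.
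\end{proposition}
\begin{proof}
Signals that are not mentioned are held at fixed admissible values. The limits as $\eps\to0$ below hold in $C^1_{\rm loc}$ by smooth dependence on parameters, applied in the time $s=t/\eps$.

\emph{Step 1: raising and resetting a bus.} Let $c>0$, and use the reference to set $b_i=c/\eps$ for a time $\eps$. The limit map is $x\mapsto x+ce_i$. Next let $c\in\R$, and apply $k_i=L/\eps$ and $V_i^*=e^{c/\tau_i}$ for a time $\eps$. The limit map changes only bus $i$, by
\[
\frac1{V_i}\mapsto\frac1{V_i^*}+\Big(\frac1{V_i}-\frac1{V_i^*}\Big)e^{-LV_i^*/\tau_i}.
\]
Letting $L\to\infty$ shows that the reset $x_i\mapsto c$ is attainable.

\emph{Step 2: simple profiles.} Call $g$ \emph{simple} if it is a step function with finitely many steps, vanishes on some interval $(-\infty,\alpha_0)$, and elsewhere has the form $A(\theta(\alpha))e_i/d(\alpha)$. Here $\theta(\alpha)$ is admissible, $d(\alpha)\ge\ud_i$, and both are constant on each step. We claim that, for simple $g$ and any $c\in\R$, the map
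\begin{equation}\label{eq:exact}
x\mapsto x+(c-x_i)e_i+f^0(x_i),\qquad f^0(z)=\int_\R g(\alpha)\,\ell_i(z-\alpha)\,d\alpha ,
\end{equation}
is attainable.

Define the increasing piecewise linear function $\omega(s)$ by $\omega(0)=0$ and $\tau_i\omega'=d(\alpha(s))$, where $\alpha(s)=-\tau_i\ln\omega(s)$. Then $\alpha(s)$ decreases from $+\infty$ and reaches $\alpha_0$ at a finite time $S$. Using Step 1, multiply $V_i$ by $1/\eps$. Then apply $\theta=\theta(\alpha(t/\eps))$ and $d_i=d(\alpha(t/\eps))$ on $[0,\eps S]$. With $U=\eps V_i$, the equations are
\begin{equation}\label{eq:fast}
\tau_i\frac{d\ln U}{ds}=-d_iU+O(\eps),\qquad \frac{dx_j}{ds}=a_{j,i}U+O(\eps)\quad(j\ne i).
\end{equation}
Each remainder is $\eps$ times a function that is smooth in $(x_j)_{j\ne i}$ and independent of $\eps$. At $\eps=0$ we get $U(s)=(e^{-x_i/\tau_i}+\omega(s))^{-1}$, where $x_i$ is the original content. Bus $j$ therefore gains
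\[
\int_0^Sa_{j,i}U\,ds=\int_0^{\omega(S)}\frac{a_{j,i}}{d_i}\,\frac{\tau_i\,d\omega}{e^{-x_i/\tau_i}+\omega}=\int_{\alpha_0}^\infty g_j(\alpha)\,\ell_i(x_i-\alpha)\,d\alpha .
\]
For each $\eps$, compose with the reset $x_i\mapsto c$. The resulting attainable maps converge to \eqref{eq:exact}.

\emph{Step 3: additive constants.} A continuous profile is a bounded pointwise limit of simple ones. With $f(0)$ fixed, the corresponding maps \eqref{eq:discharge} converge in $C^1_{\rm loc}$ by dominated convergence. So we may assume that all profiles in the program are simple.

Let $E$ be one of its discharges, of bus $i$, and let $\gamma=f^0-f$, which is a constant vector. Given an offset $u\in\R^n$, apply Step 2 to $g(\cdot-u_i)$. This gives an attainable map $\tilde E$ with
\[
\tilde E(x+u)=E(x)+v,\qquad v_j=u_j+\gamma_j\quad(j\ne i),
\]
where $v_i$ can be chosen freely. Starting from $u=0$, carry out the whole program in this way. The increments $\gamma$ do not depend on the offsets. At the last discharge of each bus $i$, choose $v_i$ to cancel the sum of the later increments of coordinate $i$. The final offset is then zero.
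\end{proof}

Three linear operations will be used repeatedly, all with $f(0)=0$. The \emph{erasure} of bus $i$ has profile zero and only sets $x_i=0$. The \emph{full discharge} has the constant profile \eqref{eq:column} and equals $x\mapsto x+x_i(\Gamma e_i-e_i)$. A \emph{move} from $i$ to a neighbor $j$ is a full discharge of $i$ followed by erasure of the other neighbors. It adds $\Gamma_{j,i}x_i$ to bus $j$, where $\Gamma_{j,i}>0$.

\section{Analysis: The case of time-varying gains and references}\label{sec:tv}
We begin below the threshold. The weighted logarithmic distance used here is the classical one \cite{Gop,Red}.

\begin{proposition}\label{pr:conv}
Let $\rho\le1$, and let $w>0$ satisfy $w^T\Gamma=\rho w^T$. Consider two positive solutions $V,V'$ for the same admissible signal.
\begin{itemize}
\item[(a)] The distance $\sum_iw_i|x_i-x_i'|$ is nonincreasing.
\item[(b)] If $\rho<1$, then $V(t)-V'(t)\to0$.
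\item[(c)] If $\beta\le\beta_c$, then $V(t)-V'(t)\to0$ exponentially, also for $\rho=1$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $q=x-x'$ and write $V_i-V_i'=c_i(t)q_i$, where $\tau_ic_i$ is the logarithmic mean of $V_i$ and $V_i'$. Then $\dot q=\Psi\diag(c)q$. Define
\[
\nu_i=\ud_ic_i,\qquad P_{j,i}(t)=\frac{w_j|a_{j,i}(\theta(t))|}{w_i\ud_i}\le\bar P_{j,i}:=\frac{w_j\Gamma_{j,i}}{w_i}.
\]
Every column of $\bar P$ sums to $\rho$. By comparison, $w_j|q_j|\le p_j$, where
\[
\dot p_j=-\nu_jp_j+\sum_iP_{j,i}\nu_ip_i,\qquad p_j(0)=w_j|q_j(0)|.
\]
The total $\sigma=\mathbf 1^Tp$ satisfies
\[
-\dot\sigma=\Lambda:=(1-\rho)\sum_i\nu_ip_i+\sum_{i,j}(\bar P_{j,i}-P_{j,i})\nu_ip_i\ge0 .
\]
The initial time is arbitrary, so (a) follows.

If $\rho<1$, then $w_i\ud_i|V_i-V_i'|\le\nu_ip_i$ is integrable on $[0,\infty)$. Since $V-V'$ is Lipschitz in time, (b) follows.

For (c), both solutions are bounded above and away from zero, so $0<\nu_-\le\nu_i(t)\le\nu_+$ for some constants. This settles the case $\rho<1$. Let $\rho=1$. Then
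\[
\dot p\ge(\nu_-\bar P-\nu_+I)p-\Lambda\mathbf 1 ,
\]
and the matrix is Metzler and irreducible. Put $\Delta=\sigma(t_0)-\sigma(t_0+2)$. Variation of constants gives $C_1,C_2>0$, independent of $t_0$, such that
\[
\min_jp_j(t)\ge C_1\sigma(t_0)-C_2\Delta\qquad(t_0+1\le t\le t_0+2).
\]
Some line has $\bar a_{i,j}>|B_{i,j}|$, since otherwise all column sums of $\Gamma$ would be less than one. On that line, cooperativity gives $|a_{i,j}|+|a_{j,i}|=a_{i,j}+a_{j,i}\le2|B_{i,j}|<2\bar a_{i,j}$ at all times. Hence $\Lambda\ge C_3\min_jp_j$ for some $C_3>0$. Integration over $[t_0+1,t_0+2]$ yields $\Delta\ge C_3(C_1\sigma(t_0)-C_2\Delta)$. Thus $\sigma$ loses a fixed fraction of its value on every interval of length two.
\end{proof}

We now pass above the threshold. Call a connected set $\C$ of buses \emph{amplifying} if the principal submatrix $\Gamma_\C$ has spectral radius $\rho_\C>1$. Such a set has at least two buses. Let $\bar\C$ consist of $\C$ and its neighbors.

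\begin{lemma}\label{lem:scalar}
Let $\C$ be amplifying, let $i\in\C$, and let $F\in C^1(\R)$ be nondecreasing. Consider the map which replaces $x_i$ by $F(x_i)$, sets the rest of $\bar\C$ to zero, and leaves all other buses unchanged. It is a $C^1_{\rm loc}$ limit of programs that discharge every bus of $\bar\C$. If $\C$ is the whole network and $\beta>\beta_c$, the same holds for every $F\in C^1(\R)$.
\end{lemma}
\begin{proof}
Begin by erasing $\bar\C\setminus\{i\}$.

\emph{Multiplication by a positive number.} Let $w>0$ satisfy $w^T\Gamma_\C=\rho_\C w^T$. A full discharge of $j\in\C$, followed by erasure of $\bar\C\setminus\C$, acts on $\R^\C$ as a nonnegative matrix $L_j$ with
\[
w^TL_jx=w^Tx+(\rho_\C-1)w_jx_j .
\]
Let $L$ be the product of all $L_j$ in some order. If $x\ge0$, the content of bus $j$ at its turn is at least its initial content. Hence $w^TLx\ge\rho_\C w^Tx$, and the largest entry of $L^me_i$ tends to infinity with $m$.

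Apply $L^m$, keep the bus of this largest entry, erase the others, and move its content to $i$ along a simple path in $\C$. The factor contributed by the path has a positive lower bound independent of $m$. By linearity, this multiplies $x_i$, of either sign, by an arbitrarily large number. A round trip to a neighbor in $\C$, starting with the profile $h\Gamma e_i$ for $0<h\le1$, gives every sufficiently small positive factor. Combining the two gives every positive factor.

\emph{Nonlinear functions.} Cutting off $F'$ outside a large interval, we may assume that it has compact support. Constants can be added through $f(0)$, and positive factors are available. So we may also assume $F(0)=0$ and $0\le F'\le1$.

Let $j\in\C$ be a neighbor of $i$. Multiply the content $z$ of bus $i$ by $M$. Then discharge $i$ with $g(\alpha)=F'(\alpha/M)\Gamma e_i$ and $f(0)=0$. Bus $j$ receives $M\Gamma_{j,i}F_M(z)$, where
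\[
F_M(z)=\int_0^z\!\!\int_\R F'(\zeta-\alpha/M)\,\ell_i'(\alpha)\,d\alpha\,d\zeta .
\]
Erase the other neighbors, move the content back to $i$, and remove the positive factor. The result is $F_M(z)$, and $F_M\to F$ in $C^1_{\rm loc}$ as $M\to\infty$.

For the last statement, first move the content to an endpoint $i$ of a line $(i,j)$ with $\beta+\varphi_{i,j}>\pi/2$. Then $\mathcal G_i$ contains vectors $g^+,g^-$ with $g_j^+>0>g_j^-$. After scaling $F$, assume $|F'|\le\min\{g_j^+,|g_j^-|\}$. Use the profile $F'(\alpha/M)\,g^\pm/g_j^\pm$, where the sign is that of $F'(\alpha/M)$. It is continuous, takes values in $\mathcal G_i$, and gives bus $j$ the content $MF_M(z)$. Move this to the original bus and rescale.
\end{proof}

\begin{proposition}\label{pr:one}
Let $\rho>1$, let $r$ be any bus, and let $F\in C^1(\R)$. If $\beta\le\beta_c$, the map $x\mapsto F(x_r)e_r$ is attainable if and only if $F$ is nondecreasing. If $\beta>\beta_c$, it is attainable for every $F$.
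\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:scalar} to the whole network, and then Proposition~\ref{pr:program}. For the necessity, transition maps in the cooperative range are order-preserving, and so are their limits.
\end{proof}

To treat several voltages, we need buses that keep their content while others are discharged.

\begin{definition}
A set $\mathcal S$ of buses is a \emph{storage set} if there is an amplifying set $\C$ with $\mathcal S\cap\bar\C=\emptyset$ and with the following property. Each $r\in\mathcal S$ is joined to $\C$ by a path none of whose buses is equal or adjacent to a bus of $\mathcal S\setminus\{r\}$.
\end{definition}

\begin{proposition}\label{pr:many}
Suppose that there is a storage set of $2m+2$ buses. Write $x=(z,\zeta)$, where $z$ lists the contents of $m$ of them. Let $X\subset\R^m$ be finite and let $F:X\to\R^m$ be order-preserving. Then there is a smooth order-preserving map $\hat F:\R^m\to\R^m$, equal to $F(p)$ near each $p\in X$, such that $(z,\zeta)\mapsto(\hat F(z),0)$ is attainable. Every continuous order-preserving map from a compact cube in $\R^m$ to $\R^m$ is a uniform limit of such maps $\hat F$.
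\end{proposition}
\begin{proof}
By shortening the paths, we may assume that they have no chords. Begin by erasing all buses except the $m$ input buses.

\emph{An instruction.} Let $r\ne r'$ be storage buses, and let $h\in C^1(\R)$ be nondecreasing. We show how to add $h(x_r)$ to $x_{r'}$ when all non-storage buses are zero. Since $r\notin\bar\C$, the path of $r$ starts with at least three buses $r,j,j'$. Move from $r$ to $j$, fully discharge $j$, and erase all non-storage buses except $j'$. Now both $r$ and $j'$ hold known positive multiples of the old $x_r$. Move the copy at $j'$ along the path to $\C$, apply Lemma~\ref{lem:scalar}, and move the result along the path of $r'$ into $r'$. All positive factors can be absorbed in the function used in the lemma.

Afterwards the non-storage buses are zero again. No other storage bus has changed, except that $x_r$ has been multiplied by a known positive number. We absorb this number in later instructions that involve $r$.

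\emph{Interpolation.} The following is a smooth variant of the construction in \cite{MR}. Let $s$ be smooth and nondecreasing, with $s=0$ on $(-\infty,\frac13]$ and $s=1$ on $[\frac23,\infty)$. Choose $\eta>0$ so that different values of the same coordinate in $X$ differ by at least $\eta$. For $p\in X$ put
\[
\chi_p(z)=s\Big(1-m+\sum_{i=1}^ms\big(1+(z_i-p_i)/\eta\big)\Big).
\]
Within distance $\eta/3$ of $q\in X$, this equals $1$ if $p\le q$ and $0$ otherwise. If the component $F_j$ takes the values $c_0<\dots<c_L$, put
\[
\hat F_j(z)=c_0+\sum_{l=1}^L(c_l-c_{l-1})\,s\Big(\sum_{p:\,F_j(p)\ge c_l}\chi_p(z)\Big).
\]
This function is order-preserving. Near $q$, the $l$th outer factor $s(\cdot)$ is $1$ if $F_j(q)\ge c_l$ and $0$ otherwise. So $\hat F_j=F_j(q)$ there.

The instruction evaluates these formulas with $m$ storage buses for the inputs, $m$ for the outputs, and two for the inner sums. The last two are erased after each use. Finally, erase the inputs, write the outputs into them, and erase all other buses. Every bus has been discharged, so Proposition~\ref{pr:program} and closedness under limits give attainability.

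For the last statement, let $X$ be a fine grid in the cube. On each grid cell, both $F$ and $\hat F$ lie between the values of $F$ at the lowest and the highest corner.
\end{proof}

\begin{corollary}\label{cor:dyn}
Let $\rho>1$ and $N\ge2$.
\begin{itemize}
\item[(i)] Some periodic admissible signal produces at least $N$ stable solutions with the period of the signal.
\item[(ii)] Suppose in addition that $\beta>\beta_c$, or that there is a storage set of six buses. Then some periodic admissible signal produces a stable subharmonic of order $N$, and some such signal makes the system chaotic.
\end{itemize}
In each case the period map satisfies the hypotheses of Lemma~\ref{lem:test}(a) or (b), and the signal can be taken either piecewise constant or smooth.
\end{corollary}
\begin{proof}
For (i), apply Proposition~\ref{pr:one} to a nondecreasing $F$ that equals $l$ near each $l=1,\dots,N$. Every close enough transition map satisfies Lemma~\ref{lem:test}(a) on small cubes around the points $le_r$, with $\pi$ the identity and $\|\partial\Phi\|<\frac14$.

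For (ii), use Proposition~\ref{pr:one} with $p_l=l$ if $\beta>\beta_c$. Otherwise use Proposition~\ref{pr:many} with $m=2$ and $p_l=(l,-l)$. These points are pairwise incomparable, so every map on them is order-preserving. In both cases we can attain a map that equals $(p_{\pi(l)},0)$ near $(p_l,0)$, for a cyclic permutation $\pi$. This gives the subharmonic, again with $\|\partial\Phi\|<\frac14$.

For chaos, prescribe $F(z)=16(z-p_l)$ on $\{\|z-p_l\|\le\frac14\}$ for $l=1,2$. In the scalar case, extend $F$ to a $C^1$ function. In the planar case, no point of one square is comparable with a point of the other. So $F$ is order-preserving on their union, and interpolation on fine grids approximates it uniformly there. Lemma~\ref{lem:test}(b) applies with $W=\{\|\zeta\|\le1\}$.

Finally, mollification preserves periodicity and admissibility, because the constraints are convex. The coefficients converge boundedly in $L^1$ over a period, so the period maps converge in $C^1_{\rm loc}$.
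\end{proof}

\begin{corollary}[Exact threshold]\label{cor:iff}
Fix a connected network and the bounds $\beta$ and $\uk$ of Definition~\ref{def:adm}.
\begin{itemize}
\item[(a)] Some periodic admissible signal produces two distinct stable positive periodic solutions if and only if $\rho>1$.
\item[(b)] Let $\beta\le\beta_c$. Any two positive solutions approach each other, for every admissible signal, if and only if $\rho\le1$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\rho\le1$. By Proposition~\ref{pr:conv}(a), every power of the period map is nonexpansive in a norm on $\R^n$. The basin of a stable fixed point of such a map is both open and closed, so it is all of $\R^n$. Hence there is at most one stable periodic point. The remaining claims follow from Proposition~\ref{pr:conv}(c) and Corollary~\ref{cor:dyn}(i).
\end{proof}

\begin{remark}\label{rem:local}
Suppose that there are no shunts and that all lines have the same loss angle $\varphi$. Put
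\[
\kappa^*=\frac{\cos(\max\{\varphi-\beta,0\})}{\cos\varphi}-1 .
\]
Column $i$ of $\Gamma$ sums to $(1+\kappa^*)|B_i|/\ud_i$. So the local rule $\uk_i>\kappa^*|B_i|$ for all $i$ implies $\rho<1$. If $\uk_i=\kappa|B_i|$ for all $i$, then $\rho=(1+\kappa^*)/(1+\kappa)$ on every graph, and the threshold is exactly $\kappa=\kappa^*$. Note that $\kappa^*>0$ whenever $\varphi>0$ and $\beta>0$.
\end{remark}

\section{Analysis: The case of constant gains and references}\label{sec:const}
In this section only the angles vary. The networks have no shunts, and all lines have the same loss angle $\varphi$. We first show that small angles on a few extra lines can imitate the varying gains and references used above.

\begin{proposition}\label{pr:angles}
Let $0<\varphi<\pi/2$, $\beta>0$ and $N\ge2$. There is a radial network of eight buses, with constant positive gains and one common constant reference, together with smooth periodic angles satisfying $|\theta_{i,j}(t)|\le\beta$ on every line, such that:
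\begin{itemize}
\item the system is cooperative at all times, and each frozen system has a positive equilibrium that is globally asymptotically stable in the open positive orthant;
\item there are at least $N$ stable positive periodic solutions.
\end{itemize}
With 56 buses, the second property can be replaced by the existence of a stable subharmonic of order $N$, or by chaos. The admittances, gains, reference and time constants depend on $\varphi$, $\beta$ and the desired behavior.
\end{proposition}
\begin{proof}
Decrease $\beta$ so that $\beta<\pi/2-\varphi$. The first property will then follow from Remark~\ref{rem:frozen}.

\emph{Step 1: the base network.} Join buses $1$ and $2$ by a line of admittance one, and take $\uk$ small. Since $\kappa^*>0$, we have $\rho>1$. For subharmonics and chaos, also attach six paths of two buses each to bus $1$. If their admittances are small, $\{1,2\}$ is still amplifying, and the six end buses form a storage set. So $n=2$ or $n=14$. Corollary~\ref{cor:dyn} gives a piecewise constant signal of period $T$ whose period map $\Phi$ satisfies Lemma~\ref{lem:test} on sets $K_l$. In case (a) of that lemma, $\|\partial\Phi\|<\frac14$ on these sets.

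\emph{Step 2: three extra buses for each base bus.} Attach to each base bus $i$ a leaf and a source bus, and attach a second leaf to the source bus. The enlarged network is a tree with $4n$ buses, so its relative angles can be chosen independently. The leaf lines have admittance $Y$. The line from $i$ to its source has susceptance magnitude $\mu=\min_j\uk_j$ and zero relative angle. The sources have gain $1$, and all other buses have gain $\delta\in(0,1]$. All references equal a constant $V^*$. The added buses have time constant $\eps$.

Let $U$ be the vector of added voltages and $u=\ln U$. The system has the form
\begin{equation}\label{eq:sp}
\dot x=b^0+\Psi^0V+HU,\qquad \eps\dot u=c+JV-MU ,
\end{equation}
with piecewise constant matrices. Here $c>0$, $J\ge0$, the matrix $-M$ is Metzler, and $v^TMv\ge\delta v^Tv$ by \eqref{eq:energy}. In particular $M^{-1}\ge0$. The reduced system is
\begin{equation}\label{eq:red}
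\dot x=b^0+\Psi^0V+HM^{-1}(c+JV).
\end{equation}

We compute its limit as $\delta\to0$. Eliminating a leaf with relative angle $\vartheta$ changes the effective gain of its neighbor by
\[
Y\cos\varphi-\frac{Y\cos(\vartheta+\varphi)\cos(\vartheta-\varphi)}{\cos\varphi}=\frac{Y\sin^2\vartheta}{\cos\varphi},
\]
and contributes no constant term. Let $\lambda_i$ and $\lambda_i'$ be these amounts for the leaves at bus $i$ and at its source. Eliminating the source as well, we obtain \eqref{eq:model} on the base network with
\[
b_i=\frac{\mu V^*}{1+\mu+\lambda_i'},\qquad k_i=\lambda_i+\mu-\frac{\mu^2}{1+\mu+\lambda_i'} .
\]
The signal of Step 1 takes finitely many values $b_i>0$ and $k_i\ge\mu$. For large $V^*$, all of them are obtained with some $\lambda_i',\lambda_i\ge0$. For large $Y$, the required leaf angles are at most $\beta$. Fix $V^*$, $Y$ and these angles. Then fix $\delta>0$ so small that the period map $\Phi_\delta$ of \eqref{eq:red} still has the properties in Step 1.

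\emph{Step 3: the limit $\eps\to0$.} This is a singular perturbation of Tikhonov type. We prove the estimates we need, including those for derivatives. All constants below are independent of $\eps$.

Let $K$ be a compact cube containing the sets $K_l$. If $x(0)\in K$ and $\eps\mathbf 1^TU(0)\le1$, then \eqref{eq:energy} for the enlarged network bounds $V$ on $[0,T]$. Hence
\[
\eps\frac{d}{dt}\mathbf 1^TU\le C\,\mathbf 1^TU-\frac{\delta}{3n}(\mathbf 1^TU)^2,\qquad \eps\dot u_j\ge c_j-M_{j,j}U_j .
\]
Choose $R_1$ large and $R_0>0$ small, and consider the compact convex set
\[
\mathcal U=\Big\{u:\ \sum_je^{u_j}\le R_1,\quad u_j\ge\ln R_0\text{ for all }j\Big\}.
\]
For $\eps\le1/R_1$ and initial states in $K\times\mathcal U$, these inequalities give $u(t)\in\inte\mathcal U$ on $(0,T]$. Then $\dot x$ and $x$ are also bounded on $[0,T]$.

Let $(\xi,\eta)$ solve the variational equation for $(x,u)$. On an interval of constant coefficients starting at $t_0$, put $w^T=\mathbf 1^TM^{-1}>0$. Then, almost everywhere,
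\[
\eps\frac{d}{dt}\sum_jw_j|\eta_j|\le-\sum_jU_j|\eta_j|+C\|\xi\| .
\]
Since $U_j\ge R_0$, there is $\gamma>0$ such that
\begin{equation}\label{eq:eta}
\|\eta(t)\|\le Ce^{-\gamma(t-t_0)/\eps}\|\eta(t_0)\|+C\sup_{[t_0,t]}\|\xi\| .
\end{equation}
Also $\|\dot\xi\|\le C(\|\xi\|+\|\eta\|)$, and there are finitely many intervals. Gronwall's inequality therefore bounds the derivatives of $(x(t),u(t))$ with respect to the initial state, uniformly in $\eps$.

On each interval, \eqref{eq:sp} shows that $\frac{d}{dt}(x+\eps HM^{-1}u)$ equals the right-hand side of \eqref{eq:red}. So $x$ satisfies the integral form of \eqref{eq:red} with a remainder that is $O(\eps)$ in $C^1(K\times\mathcal U)$. By Gronwall's inequality, $x(t)$ differs from the reduced solution by $O(\eps)$ in $C^1(K\times\mathcal U)$, uniformly on $[0,T]$. In particular $\sup_t\|\xi(t)\|\le C\|\xi(0)\|+C\eps\|\eta(0)\|$. Using \eqref{eq:eta} on the last interval, we obtain
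\begin{equation}\label{eq:final}
x(T)=\Phi_\delta(x(0))+O(\eps)\ \text{ in }C^1(K\times\mathcal U),\qquad \|\eta(T)\|\le C\|\xi(0)\|+C\eps\|\eta(0)\| .
\end{equation}

For small $\eps$, the period map of \eqref{eq:sp} now satisfies Lemma~\ref{lem:test} on the sets $K_l\times\mathcal U$. In case (a), \eqref{eq:final} shows that its Jacobian contracts the norm $\|\xi\|+\sqrt\eps\,\|\eta\|$ by a factor of at most $\frac14+O(\sqrt\eps)$. In case (b), replace $W$ by $W\times\mathcal U$. Fix such an $\eps$ and mollify the angles.
\end{proof}

The examples above have gains that are small compared with the susceptances. Outside the cooperative range, constant gains can be taken arbitrarily close to those in the local rule of Remark~\ref{rem:local}.

\begin{proposition}\label{pr:sharp}
Let $0<\varphi<\pi/2$, $\beta>\pi/2-\varphi$, $0<\kappa<\kappa^*$ and $N\ge2$. There is a path of four buses with constant gains $k_i\ge\kappa|B_i|$ and constant positive references, which may differ between buses, that has at least $N$ stable positive periodic solutions for some periodic admissible angles.
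\end{proposition}
\begin{proof}
Join buses $1$ and $2$ by a line of admittance one. Give them the gains $k_i=\uk_i=\kappa'\cos\varphi$, where $\kappa<\kappa'<\kappa^*$. Then $\rho>1$. Keep these gains fixed, but temporarily allow $b_1(t)$ and $b_2(t)$ to have either sign.

Proposition~\ref{pr:program} remains true for this class of signals, for three reasons. First, the raising argument in Step 1 now gives all translations. Second, the values $a_{j,i}(\theta)/\ud_i$ form an interval containing zero, so all of $\mathcal G_i$ is realized with $d_i=\ud_i$. Third, resets need no change of gain. Indeed, running \eqref{eq:fast} with $a_{j,i}=0$ and then translating attains
\[
V_i\mapsto \frac{e^{c/\tau_i}\,\omega}{1/V_i+\omega}
\]
for any $\omega>0$, with $V_j$ unchanged. This tends to the reset as $\omega\to\infty$. The proof of Corollary~\ref{cor:dyn}(i) therefore gives piecewise constant periodic $\theta_{1,2},b_1,b_2$ with $N$ stable periodic solutions.

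Now set $V_1^*=V_2^*=1$. Attach a bus $i'$ to each $i\in\{1,2\}$ by a line of admittance $\mu$. Give it gain $1$, time constant $1/\mu$ and reference $L/\mu$. With $U_i=\mu V_{i'}$ and $\{i,j\}=\{1,2\}$, the equations become
\[
\dot x_i=k_i+U_i\cos(\theta_{i,i'}-\varphi)-\ud_iV_i+a_{i,j}V_j+O(\mu),\qquad \dot U_i=U_i(L-U_i)+O(\mu),
\]
where $\ud_i$ refers to the two-bus network. They extend smoothly to $\mu=0$. The cosine takes all values near zero for $|\theta_{i,i'}|\le\beta$. So, for large $L$, admissible angles give $k_i+L\cos(\theta_{i,i'}(t)-\varphi)=b_i(t)$.

At $\mu=0$ the system is triangular and $U_i=L$ is exponentially stable. It therefore has $N$ stable periodic solutions. They persist for small $\mu>0$ by the implicit function theorem. For small $\mu$, we also have $k_i\ge\kappa|B_i|$ at all four buses.
\end{proof}

\section{Numerical example}\label{sec:ex}
The five-bus network simulated in \cite{JSJ} has $\tan\varphi=\frac12$, no shunts, and
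\[
(|B_1|,\dots,|B_5|)=(2.5,\,2.2,\,3.5,\,3,\,1.2).
\]
Take $\beta=\pi/4$, which lies in the cooperative range and exceeds $\varphi$. Then $\kappa^*=\sqrt5/2-1\approx0.118$. For a common lower gain bound $\uk$, we have $\rho\le1$ if and only if $\uk\ge k_c$, where $k_c$ is the largest eigenvalue of $\bar A-\diag(|B_i|)$. The Rayleigh quotient at $\mathbf 1$ and Gershgorin's theorem give
\[
0.29<2.48\,\kappa^*\le k_c\le3.5\,\kappa^*<0.42 .
\]
The gain $k_i=5$ used in \cite{JSJ} thus guarantees that positive solutions approach each other exponentially, for all admissible angles and references. For any $\uk<k_c$, suitable admissible signals give the same network arbitrarily many stable periodic solutions.

\section{Conclusions}\label{sec:con}
Cooperativity and stability of all frozen systems do not make a lossy quadratic droop network forget its initial state, however small the angles are. When angles, gains and references may all vary, multistability is possible exactly when $\rho>1$. Beyond this threshold, order preservation in the cooperative range is the only restriction on the scalar maps that a period can approximate.

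Three questions remain open. Outside the cooperative range with $\rho=1$, we have excluded multistability but have not proved convergence. In the cooperative range with constant gains and references, $\rho\le1$ is sufficient for convergence, but we have not found the exact condition. Finally, our constructions use large voltage excursions and externally prescribed angles. They do not decide what happens near nominal voltages or under a particular frequency controller.

\begin{thebibliography}{99}
\bibitem{JSJ} M.~Jafarian, H.~Sandberg, and K.~H. Johansson, ``The interconnection of quadratic droop voltage controllers is a Lotka-Volterra system: implications for stability analysis,'' arXiv:1710.09636, 2017.
\bibitem{SDB} J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo, ``Voltage stabilization in microgrids via quadratic droop control,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~3, pp.~1239--1253, 2017.
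\bibitem{Gop} K.~Gopalsamy, ``Global asymptotic stability in a periodic Lotka-Volterra system,'' \emph{Journal of the Australian Mathematical Society, Series B}, vol.~27, pp.~66--72, 1985.
\bibitem{Red} R.~Redheffer, ``Nonautonomous Lotka-Volterra systems, I,'' \emph{Journal of Differential Equations}, vol.~127, pp.~519--541, 1996.
\bibitem{GKLS} J.~Garcia-Fuentes, P.~Kalita, J.~A. Langa, and A.~Su\'arez, ``Forwards attractors for non-autonomous Lotka-Volterra cooperative systems: a detailed geometrical description,'' arXiv:2301.04955, 2023.
\bibitem{Sma} S.~Smale, ``On the differential equations of species in competition,'' \emph{Journal of Mathematical Biology}, vol.~3, pp.~5--7, 1976.
\bibitem{KV} V.~Kozlov and S.~Vakulenko, ``On chaos in Lotka-Volterra systems: an analytical approach,'' \emph{Nonlinearity}, vol.~26, pp.~2299--2314, 2013.
\bibitem{PZ} M.~Pireddu and F.~Zanolin, ``Chaotic dynamics in the Volterra predator-prey model via linked twist maps,'' arXiv:0805.4367, 2008.
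\bibitem{Tak} P.~Tak\'a\v c, ``Linearly stable subharmonic orbits in strongly monotone time-periodic dynamical systems,'' \emph{Proceedings of the American Mathematical Society}, vol.~115, pp.~691--698, 1992.
\bibitem{Son} E.~D. Sontag, ``An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs,'' arXiv:0906.2166, 2009.
\bibitem{LLS} Q.~Li, T.~Lin, and Z.~Shen, ``Deep learning via dynamical systems: an approximation perspective,'' \emph{Journal of the European Mathematical Society}, vol.~25, pp.~1671--1709, 2023.
\bibitem{MR} D.~Mikulincer and D.~Reichman, ``Size and depth of monotone neural networks: interpolation and approximation,'' arXiv:2207.05275, 2022.
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{Smi} H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
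\end{thebibliography}
\end{document}
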